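\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 8.8in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Vol}{Vol}

\title{Exact Linearized Optimal Transport in Almost-Linear Time in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a deterministic algorithm that solves the quadratic optimal transport problem between two weighted point clouds in $\R^d$ exactly. For every fixed $d$, it runs in almost-linear time whenever \emph{one} of the clouds is a regular grid or, with high probability, a sample from a bounded density on a cube. The other cloud and all masses are arbitrary, and the dependence on the numerical range of the input is polylogarithmic. Since the reference cloud in linearized optimal transport (LOT) is chosen by the user, the discrete LOT embedding of any point cloud can be computed in nearly the time needed to read the two clouds. The proof uses a covering argument for sections of convex functions to partition every dual slack matrix into blocks of bounded nonnegative rank and almost-linear total size. Without an assumption on the reference, such partitions need not exist when $d\geq4$, and exact transport is as hard as detecting point-line incidences when $d\geq6$. As an application, we construct an input-convex neural network whose gradient pushes a continuous reference to within total variation $\epsilon$ of any $m$-point cloud, in time almost linear in $m/\epsilon^2$.
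\end{abstract}

\section{Introduction}

We study the cost of turning point clouds into feature vectors by optimal transport. Given clouds $\mu_1,\dots,\mu_N$ in $\R^d$ and a reference measure $\sigma$, the linear optimal transport (LOT) embedding represents each cloud by the optimal transport (OT) map from $\sigma$ to it \cite{Wang,MDC}. A classifier is then trained on these maps in $L^2(\R^d,\sigma)$. A typical use is the flow cytometry problem of Mahan, Moosm\"uller and Cloninger \cite{MMC}, where a patient is a cloud of about $30{,}000$ cells in $\R^7$. In such problems the dimension is fixed by the instrument, and the number of points is large.

The computational appeal of LOT is that $N$ transport problems replace $\binom N2$. Each of these problems still has $nm$ variables when the reference has $n$ points and the data cloud has $m$. The experiments of \cite{MMC} use $1{,}000$ cells per patient and approximate the maps by gradients of input-convex neural networks (ICNNs). The theory in \cite{MMC} concerns the existence of accurate networks and does not bound the work needed to find them. This leaves open how fast the embedding can be computed.

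We show that in every fixed dimension it can be computed exactly in time
\[
(n+m)^{1+o(1)},
\]
for inputs whose numbers have polylogarithmically many bits. The only assumption is on the reference cloud, which may be a regular grid or a sample from a bounded density on a cube. The data cloud may be clustered, degenerate, or chosen after seeing the reference. The same algorithm gives the exact Wasserstein-2 distance between two images in any fixed dimension, or between two empirical measures when one of them is drawn from such a density. We also show that, for $d\geq6$, the same running time for two arbitrary clouds would solve Hopcroft's point-line incidence problem in almost-linear time. Passing through a reference therefore avoids an obstacle present in each individual pairwise problem.

The main difficulty is that the maximum of $r$ affine functions on $\R^d$ can have on the order of $r^{\lceil d/2\rceil}$ faces. The usual divide-and-conquer scheme creates a subproblem for each face and copies a data point into many of them, so its exponent worsens with $d$. Our scheme sends each data point to at most one subproblem and copies the reference points instead. A covering argument shows that the regions of the subproblems have total \emph{volume} only $O(\log r)$ times that of their parent. For a sample or a grid, volume controls the number of points. The result is a sparse network that approximates all dual slacks within a factor of $4$, and a minimum-cost flow on this network removes a quarter of the duality gap.

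The result is asymptotic. Its constants grow rapidly with $d$, and it relies on almost-linear time flow algorithms, so we make no claim about practical speed.

\subsection{Related Work}

Discrete transport is a minimum-cost flow problem with $nm$ arcs, so it can be solved in time $(nm)^{1+o(1)}$ for polynomially bounded integer data \cite{Chen,Brand}. Geometric algorithms avoid listing the arcs by using a dynamic weighted nearest neighbor structure \cite{Vaidya}. If one operation on this structure costs $\Phi(n)$, cost scaling computes a matching in time $\tilde O(n^{3/2}\Phi(n))$ \cite{SA}. For the quadratic cost, the known bounds on $\Phi(n)$ approach $n$ as $d$ grows.

Faster exact methods exist when \emph{both} clouds are structured. For two samples from the same planar distribution, \cite{GRS,RSS} obtain expected time $\tilde O(n^{7/4}\Phi(n))$, up to the logarithm of the spread. For two histograms on a common grid, \cite{ABGV} gives an equivalent network with $dn^{1+1/d}$ arcs, which leads to time $n^{1+1/d+o(1)}$. Multiscale solvers \cite{Merigot,Schmitzer} are often fast but have no comparable guarantee. To our knowledge, no almost-linear bound was known in general dimension, even for two uniform samples or two grids.

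Approximate quadratic transport can be computed in near-linear time with polynomial dependence on the inverse accuracy \cite{ABRW}, which is too costly for recovering an exact plan. For a continuous reference, the Newton method of \cite{KMT} and the scaling method of \cite{ARSY} reach high accuracy. They construct weighted Voronoi diagrams, whose size can be $m^{\Omega(d)}$.

Several ideas in our proof come from earlier work. Recursion on the conflicts of a sample is due to Clarkson and Shor \cite{CS}. Lemma \ref{lem:engulf} and the packing argument after it are versions, for convex functions, of the Macbeath region arguments behind economic cap coverings \cite{ELR,BL,BCP}. These arguments have been used for approximate polytope queries in \cite{AFM}. Nonnegative factorizations of slack matrices go back to Yannakakis \cite{Yannakakis}. Replacing complete bipartite subgraphs by auxiliary vertices in a flow problem appears in \cite{FM,CCCK}, and our outer iteration is a form of cost scaling \cite{GT}. The new ingredient is the decomposition in Theorem \ref{thm:decomp}.

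\section{Background: Optimal Transport}

Throughout, $d\geq1$ is fixed. Constants $C$ and the terms $O(\cdot)$ and $o(1)$ may depend on $d$, and running times count bit operations. We write $[n]=\{1,\dots,n\}$, $\#A$ for cardinality, and $|K|$ for volume.

An \emph{instance} consists of clouds $X=(x_i)_{i\in[n]}$ and $Y=(y_j)_{j\in[m]}$ in $\R^d$, and nonnegative integer masses $a_i,b_j$ with $\sum_i a_i=\sum_jb_j=M>0$. The coordinates are fractions with a common denominator. The \emph{range} $U$ is an upper bound on $n+m$, on $M$, on this denominator, and on the absolute values of the numerators.

A \emph{plan} is a nonnegative matrix $\pi$ with row sums $a_i$ and column sums $b_j$. The Wasserstein-2 distance between the two normalized clouds is given by
\[
W_2^2=\frac1M\min_\pi\sum_{i,j}\pi_{ij}\|x_i-y_j\|_2^2 .
\]
Expanding the square shows that the optimal plans are those maximizing $\sum\pi_{ij}\langle x_i,y_j\rangle$. For \emph{potentials} $u\in\R^n$ and $v\in\R^m$, we define affine functions and \emph{slacks}
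\[
h_j(x)=\langle x,y_j\rangle-v_j,\qquad s_{ij}=u_i-h_j(x_i).
\]
The potentials are \emph{feasible} if every slack is nonnegative. Every plan satisfies
\begin{equation}\label{eq:dual}
\sum_{i,j}\pi_{ij}s_{ij}=\sum_ia_iu_i+\sum_jb_jv_j-\sum_{i,j}\pi_{ij}\langle x_i,y_j\rangle ,
\end{equation}
and we denote the minimum of \eqref{eq:dual} over plans by $\gap(u,v)$. If the potentials are feasible and $\pi$ is supported on zero slacks, then both $\pi$ and $(u,v)$ are optimal. The polytope of plans has integer vertices, so the gap is an integer whenever the slacks are.

We use two algorithmic results.

\begin{theorem}[Theorem 1.1 in \cite{Brand}]\label{thm:flow}
In a directed graph with $e$ arcs and integer demands, capacities and costs of absolute value at most $W$, where $W\geq2$, an exact integer minimum-cost flow can be computed deterministically in time $e^{1+o(1)}(\log W)^{O(1)}$.
\end{theorem}

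\begin{theorem}[Deterministic nets for halfspaces \cite{Matousek,CM}]\label{thm:net}
Let $r\geq2$, and consider an indexed family of $q\leq2^L$ points in $\R^{d+1}$ with $L$-bit coordinates. In time $q(rL)^{O(1)}$, one can deterministically find a subfamily of size $O(r\log r)$ that meets every open halfspace containing more than $q/r$ members of the family.
\end{theorem}

\subsection{Linear Optimal Transport Embedding}\label{sec:LOT}

Let $\sigma$ and $\mu$ have finite second moments, with $\sigma$ absolutely continuous. By Brenier's theorem \cite{Brenier}, the optimal map $T_\sigma^\mu$ is the unique gradient of a convex function that pushes $\sigma$ to $\mu$. The LOT embedding is $\mu\mapsto T_\sigma^\mu$. In its discrete form, $\sigma$ is replaced by a cloud $X$ with equal masses, and the features of $\mu=\frac1M\sum_jb_j\delta_{y_j}$ are
\begin{equation}\label{eq:features}
\widehat T(x_i)=\frac1{a_i}\sum_j\pi_{ij}y_j,\qquad i\in[n],
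\end{equation}
where $\pi$ is an optimal plan. See \cite{Wassmap} for statistical guarantees.

Optimal potentials also provide the convex function
\begin{equation}\label{eq:psi}
\psi(x)=\max_{j\in[m]}h_j(x).
\end{equation}
If $\pi_{ij}>0$, then $h_j(x_i)=u_i=\psi(x_i)$. Hence $y_j$, and therefore $\widehat T(x_i)$, is a subgradient of $\psi$ at $x_i$. As observed in \cite{CSZ}, $\psi$ is a ReLU ICNN with $m-1$ hidden units: setting $z_1=(h_1-h_2)_+$ and $z_t=(z_{t-1}+h_t-h_{t+1})_+$ gives $\psi=z_{m-1}+h_m$.

\section{Dispersed Point Clouds}\label{sec:dispersed}

We first isolate the property of the reference cloud that we need: a subset with many points must have a large convex hull. For nonempty $A\subseteq[n]$, let $\conv A$, $\aff A$ and $\dim A$ denote the convex hull, affine hull and affine dimension of $\{x_i:i\in A\}$. A grid has many points on lower-dimensional subspaces, so we allow a separate unit of volume on each subspace. On a single point, Lebesgue measure means the unit mass.

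\begin{definition}\label{def:disp}
Let $\Lambda\geq1$. The cloud $X$ is \emph{$\Lambda$-dispersed} if each affine subspace $E$ spanned by points of $X$ carries a nonnegative multiple $\lambda_E$ of its Lebesgue measure such that $w(A)=\lambda_{\aff A}(\conv A)$ satisfies
\[
w(A')\leq w(A)\leq n\qquad\text{and}\qquad \#A\leq\Lambda\big(1+w(A)\big)
\]
for all nonempty $A'\subseteq A\subseteq[n]$.
\end{definition}

This property is preserved by invertible affine maps. The measures $\lambda_E$ appear only in the analysis, and the algorithm needs neither them nor $\Lambda$.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every grid $[n_1]\times\dots\times[n_d]$ is $d!$-dispersed.
\item Let $z_1,\dots,z_n$ be independent random points of $[0,1]^d$, each with a density bounded by $\beta$, and let $0<\delta<1$. With probability at least $1-\delta$, every cloud $X$ in $[0,1]^d$ with $\max_i\|x_i-z_i\|_\infty\leq1/n$ is $C(\beta+\log(n/\delta))$-dispersed.
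\end{enumerate}
\end{proposition}

We call a cloud $X$ as in (b) a \emph{rounded sample}.

\begin{proof}
(a) Let $k=\dim A$. Let $\Vol(A)$ be the volume of $\conv A$, normalized so that a fundamental cell of the lattice $\Z^d\cap\aff A$ has volume $k!$. Every lattice $k$-simplex in $\aff A$ then has volume at least $1$.

We triangulate $\conv A$ by starting from one $k$-simplex with vertices in $A$ and inserting the other points one at a time. A new point either subdivides the simplices containing it or is joined to the boundary facets visible from it. Each insertion adds at least one $k$-simplex, so $\#A\leq k+\Vol(A)$. This is Blichfeldt's classical bound.

Adding a point of $\aff A$ to $A$ cannot decrease $\Vol(A)$. Adding a lattice point outside $\aff A$ multiplies $\Vol(A)$ by the lattice height of the resulting pyramid, which is a positive integer. Thus $\Vol$ is monotone. Since $\Vol([n])\leq d!\,n$, the choice $w=\Vol/d!$ works.

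(b) Almost surely, any $d+1$ of the points $z_i$ are affinely independent. For a set $I$ of $d+1$ indices, let $T_I$ be the simplex with vertices $z_i$, $i\in I$. Let $T_I^*$ consist of the points whose barycentric coordinates with respect to $T_I$ are all at most $1$. This is a simplex of volume $d^d|T_I|$.

Let $Z_I$ count the indices $i\notin I$ with $z_i\in T_I^*$. Conditionally on $(z_i)_{i\in I}$, it is a sum of independent Bernoulli variables, and $\E e^{Z_I}\leq\exp((e-1)\beta nd^d|T_I|)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
Z_I\leq2\beta nd^d|T_I|+\log(n^{d+1}/\delta)\qquad\text{for all }I.
\]
Given $A$ with $\#A\geq d+1$, choose $I\subseteq A$ maximizing $|T_I|$. By Cramer's rule, $z_i\in T_I^*$ for all $i\in A$. Hence $\#A\leq d+1+Z_I$.

Finally, $T_I\subseteq\conv A+[-1/n,1/n]^d\subseteq[-1,2]^d$. Adding a coordinate segment of length $2/n$ to a convex subset of $[-1,2]^d$ increases its volume by at most $2\cdot3^{d-1}/n$. Therefore $n|T_I|\leq n|\conv A|+2d\,3^{d-1}$, where volumes are $d$-dimensional. As $\beta\geq1$, the claim follows by taking $\lambda_{\R^d}$ to be $n$ times Lebesgue measure and $\lambda_E=0$ on proper subspaces.
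\end{proof}

\subsection{Sections of Convex Functions}

For a convex body $S\subset\R^k$ with centroid $c$, let $\core(S)=\frac12(c+S)$. This is a subset of $S$ of volume $2^{-k}|S|$. The next lemma lets us treat sublevel sets like the balls in Vitali's covering lemma. It requires neither smoothness nor strong convexity.

\begin{lemma}\label{lem:engulf}
Let $K\subset\R^k$ be a convex body, $k\geq1$. Let $G,G'$ be continuous convex functions on $K$, each with minimum $0$, such that $G'-G$ is affine. For $0<\tau\leq\tau'$, put $S=\{G\leq\tau\}$ and $S'=\{G'\leq\tau'\}$.
\begin{enumerate}[label=(\alph*)]
\item For $\theta\geq1$, we have $|\{G\leq\theta\tau\}|\leq\theta^k|S|$.
\item If $\core(S)$ meets $S'$, then $G'\leq4(k+1)\tau'$ on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The homothety of ratio $1/\theta$ about a minimizer of $G$ maps $\{G\leq\theta\tau\}$ into $S$. This proves (a), and shows that $S$ is a convex body.

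For (b), consider the affine function $F=G'-G+\tau$. On $S$ we have $F\geq G'\geq0$. Let $c$ be the centroid of $S$ and let $x\in S$. The classical Minkowski--Radon inequality says that $c-\frac1k(x-c)\in S$, so $F(x)\leq(k+1)F(c)$. Now take $z\in\core(S)\cap S'$. Membership in the core gives $F(c)\leq2F(z)$, and membership in $S'$ gives $F(z)\leq\tau'+\tau\leq2\tau'$. Therefore $G'(x)\leq F(x)\leq4(k+1)\tau'$.
\end{proof}

\subsection{Decomposing the Slack Matrix}

In this subsection, the coordinates of $X$ and $Y$ and the feasible potentials $(u,v)$ are integers with at most $L$ bits, where $L\geq\log_2(n+m)$ and $L\geq2$.

\begin{definition}
A \emph{factored block} is a nonempty set $I\times J\subseteq[n]\times[m]$, together with vectors $f_i,g_j\in[0,\infty)^{d+2}$ such that
\[
s_{ij}=\langle f_i,g_j\rangle\qquad\text{for all }(i,j)\in I\times J.
\]
The entries of these vectors are rationals with $O(L)$ bits. The \emph{size} of the block is $\#I+\#J$.
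\end{definition}

Our goal is to partition $[n]\times[m]$ into factored blocks of small total size. The following proposition is one step of the recursion. It holds for all clouds. For an integer $r\geq2$, set
\[
\kappa=4d+5,\qquad\Gamma=4^{d+1}\kappa^d\,d!\,(1+\log_2r).
\]

\begin{proposition}\label{prop:split}
Let $A\subseteq[n]$ and $B\subseteq[m]$ be nonempty, and let $|\cdot|$ denote volume in $\aff A$. In time $(\#A+\#B)(rL)^{O(1)}$, one can partition $A\times B$ into $r^{O(1)}$ factored blocks and at most $\Gamma r$ nonempty sets $A_l\times B_l$, called children. The sets $B_l$ are pairwise disjoint, and
\begin{equation}\label{eq:split}
\sum_l|\conv A_l|\leq\Gamma\,|\conv A|,\qquad
\sum_l\#B_l\,|\conv A_l|\leq\frac\Gamma r\,\#B\,|\conv A|.
\end{equation}
The procedure also finds $R\subseteq B$ of size $O(r\log r)$ such that $h_j(x_i)\leq\max_{p\in R}h_p(x_i)$ for every $(i,j)\in A\times B$ outside the children. The set $R$ and the children are computed without using $u$.
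\end{proposition}

\begin{proof}
Let $k=\dim A$. If $k=0$, all $x_i$ with $i\in A$ equal one point $x$. Choose $p\in B$ maximizing $h_p(x)$. Then $s_{ij}=s_{ip}+(h_p(x)-h_j(x))$ makes $A\times B$ a single factored block, and we take $R=\{p\}$. From now on, $k\geq1$.

\begin{enumerate}[label=(\alph*)]
\item \emph{A bounding box.} Choose a point $q_0$ of the cloud indexed by $A$. For $t=1,\dots,k$, choose a point $q_t$ of that cloud farthest from $\aff\{q_0,\dots,q_{t-1}\}$, and let $e_t$ be the component of $q_t-q_0$ orthogonal to this subspace. The box $K=q_0+\sum_t[-1,1]e_t$ contains $\conv A$, and
\begin{equation}\label{eq:box}
|K|=2^kk!\,|\conv\{q_0,\dots,q_k\}|\leq2^kk!\,|\conv A|.
\end{equation}
All sublevel sets below are taken inside $K$.

\item \emph{Conflict regions.} Apply Theorem \ref{thm:net} to the points $(y_j,v_j)$, $j\in B$. Call the resulting index set $R$, and put $\psi_R=\max_{p\in R}h_p$. Define
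\[
V_j=\{x\in K:h_j(x)>\psi_R(x)\}.
\]
For fixed $x$, the inequality $h_j(x)>\psi_R(x)$ places $(y_j,v_j)$ in an open halfspace that avoids the net. So $x$ lies in at most $\#B/r$ of the sets $V_j$. Integrating over $K$ gives $\sum_{j\in B}|V_j|\leq\#B\,|K|/r$.

\item \emph{Enlarging the small regions.} Let $B_0=\{j\in B:V_j=\emptyset\}$. For $j\in B\setminus B_0$, put
\[
\gamma_j=\max_K(h_j-\psi_R)>0,\qquad G_j=\psi_R-h_j+\gamma_j .
\]
The functions $G_j$ are convex with minimum $0$, their differences are affine, and $V_j=\{G_j<\gamma_j\}$. Let $\tau_j$ be the first of $\gamma_j,2\gamma_j,4\gamma_j,\dots$ for which $S_j=\{G_j\leq\tau_j\}$ has volume at least $|K|/r$. Then $V_j\subseteq S_j$.

The set $\{G_j\leq\tau_j/2\}$ is either contained in $V_j$ or has volume less than $|K|/r$. By Lemma \ref{lem:engulf}(a), $|S_j|\leq2^k(|V_j|+|K|/r)$. Hence
\begin{equation}\label{eq:sumS}
\sum_{j\in B\setminus B_0}|S_j|\leq2^{k+1}\,\#B\,|K|/r .
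\end{equation}

\item \emph{The children.} Divide $B\setminus B_0$ into at most $1+\log_2r$ classes according to the value of $\lfloor\log_2(|K|/|S_j|)\rfloor$. Scan each class in order of nonincreasing $\tau_j$. If $\core(S_j)$ meets $\core(S_l)$ for an earlier \emph{leader} $l$ of the same class, assign $j$ to one such $l$. Otherwise make $j$ a leader and assign it to itself. For each leader $l$, let $B_l$ be the set of indices assigned to it, and put
\[
K_l=\{G_l\leq\kappa\tau_l\},\qquad A_l=\{i\in A:x_i\in K_l\}.
\]
The children are the nonempty sets $A_l\times B_l$. Lemma \ref{lem:engulf} gives $|K_l|\leq\kappa^k|S_l|$ and
\begin{equation}\label{eq:inside}
V_j\subseteq S_j\subseteq\{G_l<\kappa\tau_l\}\qquad\text{for all }j\in B_l .
\end{equation}

The leaders of one class have disjoint cores inside $K$, so their volumes $|S_l|$ sum to at most $2^k|K|$. In particular, a class has at most $2^kr$ leaders, and
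\[
\sum_l|K_l|\leq(2\kappa)^k(1+\log_2r)\,|K|.
\]
For $j\in B_l$ we have $|S_l|\leq2|S_j|$, because $j$ and $l$ are in the same class. Thus \eqref{eq:sumS} gives
\[
\sum_l\#B_l\,|K_l|\leq2\kappa^k\sum_{j\in B\setminus B_0}|S_j|\leq2^{k+2}\kappa^k\,\#B\,|K|/r .
\]
Since $\conv A_l\subseteq K_l$, these two bounds and \eqref{eq:box} prove \eqref{eq:split}.

\item \emph{The factored blocks.} Put $A_0=\emptyset$. The pairs outside the children form the sets $(A\setminus A_l)\times B_l$, where $l$ is a leader or $0$. For $p\in R$ and a leader $l$, define
\[
P_{0,p}=\{x\in K:h_p(x)=\psi_R(x)\},\qquad
P_{l,p}=\{x\in P_{0,p}:G_l(x)\geq\kappa\tau_l\}.
\]
Since $G_l$ is affine on $P_{0,p}$, all these sets are polytopes defined by $O(r\log r)$ inequalities. For $j\in B_l$, the polytope $P_{l,p}$ avoids $V_j$. This follows from \eqref{eq:inside} for a leader, and from the definition of $B_0$ for $l=0$. Therefore $h_p\geq h_j$ on $P_{l,p}$.

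Each $x_i$ with $i\in A\setminus A_l$ lies in some $P_{l,p}$, which proves the assertion about $R$. By Carath\'eodory's theorem, $x_i$ is a convex combination $\sum_t\theta_{it}\zeta_t$ of at most $k+1$ affinely independent vertices $\zeta_t$ of this polytope. For every $j\in B_l$,
\begin{equation}\label{eq:factor}
s_{ij}=s_{ip}\cdot1+\sum_t\theta_{it}\big(h_p(\zeta_t)-h_j(\zeta_t)\big),
\end{equation}
and every factor on the right is nonnegative. Group the indices $i\in A\setminus A_l$ by the chosen $p$ and the chosen vertices. By \eqref{eq:factor}, each group forms a factored block with $B_l$, provided $B_l\neq\emptyset$. There are $r^{O(1)}$ groups in total.

\item \emph{Running time.} Only ratios of volumes are used, so we compute in the rational coordinates in which $K=[-1,1]^k$. The vectors $e_t$ and the numbers $\gamma_j$ are obtained from linear systems of bounded order and have $O(L)$ bits. In particular $\gamma_j\geq2^{-O(L)}$, while $G_j\leq2^{O(L)}$ on $K$. So $\tau_j$ is reached after $O(L)$ doublings and also has $O(L)$ bits. The same bound then holds for the vertices $\zeta_t$ and the factors in \eqref{eq:factor}.

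Every polytope above has dimension at most $d$ and $r^{O(1)}$ facets. Its vertices, volume and centroid can be computed by exhaustive search and triangulation in time $(rL)^{O(1)}$. The same holds for intersection tests and Carath\'eodory representations. Apart from sorting, each index in $A$ or $B$ requires $(rL)^{O(1)}$ such operations.\qedhere
\end{enumerate}
\end{proof}

The face count of $\psi_R$ affects only the factors $r^{O(1)}$, and these do not compound in the recursion. The factor that compounds is $\Gamma=O(\log r)$. This is why the exponent in the next theorem does not depend on $d$.

\begin{theorem}\label{thm:decomp}
Let $X$ be $\Lambda$-dispersed and let $Y$ be arbitrary. Each of the following tasks can be done deterministically in time $\Lambda(n+m)^{1+o(1)}L^{O(1)}$.
\begin{enumerate}[label=(\alph*)]
\item Given feasible $(u,v)$, partition $[n]\times[m]$ into factored blocks of total size $\Lambda(n+m)^{1+o(1)}$.
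\item Given only $v$, find for every $i\in[n]$ an index $j$ maximizing $h_j(x_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D=\lceil\sqrt{\log_2(n+m)}\,\rceil$ and $r=2^D$, so that $r^D\geq n$. Apply Proposition \ref{prop:split} to $[n]\times[m]$, then to its children, and so on. At depth $D$, stop and cut each remaining set into single entries, which are factored blocks of size $2$. Every call works from the original data, so bit lengths do not grow with the depth.

Let $Q=\Gamma r$, and with $w$ as in Definition \ref{def:disp} put
\[
\omega(A)=Q^{\dim A}\,w(A).
\]
Consider a node $A\times B$ of the recursion. Its children with $\dim A_l=\dim A$ have the same affine hull as $A$, so \eqref{eq:split} bounds their contributions with $\omega$ in place of volume. Every other child satisfies $\omega(A_l)\leq\omega(A)/Q$, by monotonicity of $w$. There are at most $Q$ children, and the sets $B_l$ are disjoint. It follows that
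\begin{equation}\label{eq:rec}
\sum_l\omega(A_l)\leq2\Gamma\,\omega(A),\qquad
\sum_l\#B_l\,\omega(A_l)\leq\frac{2\Gamma}r\,\#B\,\omega(A).
\end{equation}

Put $\Xi=Q^d(2\Gamma)^D=\exp(O(D\log(2D)))=(n+m)^{o(1)}$. At the root, $\omega([n])\leq Q^dn$. By \eqref{eq:rec}, the nodes at any one depth satisfy $\sum\omega(A)\leq n\Xi$. Those at depth $D$ also satisfy $\sum\#B\,\omega(A)\leq mn\Xi/r^D\leq m\Xi$.

At each depth the sets $B$ are nonempty and disjoint, so there are at most $m$ nodes and $\sum\#B\leq m$. Dispersion gives $\#A\leq\Lambda(1+\omega(A))$. We conclude that
\begin{align*}
\sum_{\text{depth }t}(\#A+\#B)&\leq\Lambda(2m+n\Xi)\qquad(0\leq t\leq D),\\
\sum_{\text{depth }D}\#A\,\#B&\leq\Lambda m(1+\Xi).
\end{align*}
Since $Dr^{O(1)}=(n+m)^{o(1)}$, Proposition \ref{prop:split} now gives the size and time bounds in (a).

For (b), build the same tree, which does not depend on $u$. Evaluate $h_j(x_i)$ on $A\times R$ at each node of depth less than $D$, and on $A\times B$ at each node of depth $D$. Any pair $(i,j)$ either reaches depth $D$, or leaves the recursion at a node where $h_j(x_i)\leq\max_{p\in R}h_p(x_i)$. So for each $i$, a maximizer is among the evaluated pairs.
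\end{proof}

\section{Algorithm Description and Running Time}

The algorithm maintains feasible integer potentials. In each round it decomposes the current slack matrix, rounds the factors to powers of two, and solves the resulting transport problem on a sparse network. The rounding error is proportional to the current slacks, so it shrinks together with the duality gap and disappears at the optimum. This gives our main result.

\begin{theorem}\label{thm:main}
For every fixed $d$, there is a deterministic algorithm that, given an instance of range $U$, returns the nonzero entries of an integer optimal plan, optimal potentials, and the exact value of $W_2^2$. If $X$ is $\Lambda$-dispersed, its running time is
\[
\Lambda\,(n+m)^{1+o(1)}(\log U)^{O(1)}.
\]
One may take $\Lambda=d!$ if $X$ is a grid. If $X$ is a rounded sample from densities on $[0,1]^d$ bounded by $\beta$, then with probability at least $1-\delta$ one may take $\Lambda=C(\beta+\log(n/\delta))$, simultaneously for all clouds $Y$ and all masses.
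\end{theorem}

\textbf{Remark:} When every $a_i$ equals $1$, an integer plan is a map, so Theorem \ref{thm:main} includes the assignment problem with squared Euclidean costs. A standard Gaussian reference is also covered. With high probability its sample lies in a cube of side $O(\sqrt{\log n})$, and conditioning on this event and rescaling gives $\beta=O(\log^{d/2}n)$.

\begin{proof}
The values of $\Lambda$ come from Proposition \ref{prop:examples}. Multiplying all coordinates by their common denominator preserves optimal plans and dispersion, so we assume that they are integers. We start from the feasible potentials $u_i=dU^2$ and $v_j=0$, whose gap is at most $2dU^3$. Steps (a) and (b) describe one round, starting from feasible integer potentials with at most $L$ bits.

\begin{enumerate}[label=(\alph*)]
\item \emph{A sparse network.} Compute the partition of Theorem \ref{thm:decomp}(a). In each block, obtain $\bar f_i$ and $\bar g_j$ by rounding every positive entry of $f_i$ and $g_j$ down to a number $2^t$, $t\in\Z$. Put $\tilde s_{ij}=\lceil\langle\bar f_i,\bar g_j\rangle\rceil$. We have $s_{ij}/4\leq\langle\bar f_i,\bar g_j\rangle\leq s_{ij}$, and $s_{ij}$ is an integer. Hence
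\begin{equation}\label{eq:sandwich}
s_{ij}/4\leq\tilde s_{ij}\leq s_{ij}.
\end{equation}
The rounded vectors in a block take only $O(L)^{d+2}$ distinct values.

Create a source $\mathsf x_i$ with supply $a_i$ for each $i$, and a sink $\mathsf y_j$ with demand $b_j$ for each $j$. For each block $I\times J$, create a new vertex for each distinct $\bar f_i$ and a new vertex for each distinct $\bar g_j$. Add arcs $\mathsf x_i\to\bar f_i$ and $\bar g_j\to\mathsf y_j$ of cost $0$, for $i\in I$ and $j\in J$. Add an arc $\bar f\to\bar g$ of cost $\lceil\langle\bar f,\bar g\rangle\rceil$ from each row vertex of the block to each of its column vertices. All capacities are $M+1$. The network is acyclic, so no arc can be saturated.

The number of arcs is at most $\Lambda(n+m)^{1+o(1)}L^{O(1)}$. It is also at most $3nm$, and there are at most $n+m+2nm\leq U^2$ vertices. Since the blocks partition $[n]\times[m]$, there is exactly one path from $\mathsf x_i$ to $\mathsf y_j$, and its cost is $\tilde s_{ij}$. So the minimum cost of a flow is $\Delta=\min_\pi\sum\pi_{ij}\tilde s_{ij}$. By \eqref{eq:sandwich},
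\begin{equation}\label{eq:Delta}
\tfrac14\gap(u,v)\leq\Delta\leq\gap(u,v).
\end{equation}
We compute an optimal integer flow by Theorem \ref{thm:flow}.

\item \emph{Improving the potentials.} The residual graph consists of all arcs, together with the reverses, at negated cost, of the arcs carrying flow. By optimality it has no negative cycle. Add a root joined to every vertex by an arc of cost $0$, and let $\phi$ be the distance from the root.

A second call to Theorem \ref{thm:flow} finds $\phi$. Send one unit from the root to each other vertex at minimum cost, with all capacities equal to $U^2$. The cost of any such flow is $\sum_\alpha\phi(\alpha)$ plus its cost with respect to the nonnegative arc weights $\operatorname{cost}(\alpha\to\alpha')+\phi(\alpha)-\phi(\alpha')$. Routing along a shortest path tree makes the second term zero, so an optimal flow uses only arcs of weight zero. Every vertex is reachable from the root along the arcs used, and a graph search recovers $\phi$.

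In the network of (a), we now have $\phi(\alpha')-\phi(\alpha)\leq\operatorname{cost}(\alpha\to\alpha')$ on every arc, with equality on the arcs carrying flow. Therefore
\[
\phi(\mathsf y_j)-\phi(\mathsf x_i)\leq\tilde s_{ij},\qquad
\sum_jb_j\phi(\mathsf y_j)-\sum_ia_i\phi(\mathsf x_i)=\Delta .
\]
Define the integer potentials $u_i'=u_i+\phi(\mathsf x_i)$ and $v_j'=v_j-\phi(\mathsf y_j)$. Their slacks are at least $s_{ij}-\tilde s_{ij}\geq0$, so they are feasible. By \eqref{eq:dual} and \eqref{eq:Delta},
\[
\gap(u',v')=\gap(u,v)-\Delta\leq\tfrac34\gap(u,v).
\]

\item \emph{Termination.} The gap is a nonnegative integer, so within $O(\log U)$ rounds we reach a round with $\Delta=0$. Decompose the flow of that round into paths from sources to sinks. Each path has three arcs, and each extraction empties an arc, so this takes a number of arithmetic operations linear in the size of the network. We obtain an integer plan supported on pairs with $\tilde s_{ij}=0$. By \eqref{eq:sandwich}, these pairs have $s_{ij}=0$. The plan and the current potentials are therefore optimal, and summing over the support of the plan gives $W_2^2$.

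It remains to bound $L$. Suppose $H\geq dU^2$ bounds the absolute values of the current potentials. Then every arc costs at most $3H$, so $|\phi|\leq3U^2H$, and the new potentials are bounded by $4U^2H$. Thus $L=O(\log^2U)$ in all rounds. Theorems \ref{thm:flow} and \ref{thm:decomp} give the stated time.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Role of Dispersion}

We next show what goes wrong when both clouds are arbitrary. Hopcroft's problem asks whether any of $n$ given points in the plane lies on any of $n$ given lines. The best bound we know of is $O(n^{4/3})$ \cite{CZ}. The construction below squares the equation of a line, as in Erickson's reduction to halfspace emptiness \cite{Erickson}.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $d\geq4$, there are arbitrarily large clouds and feasible potentials for which every partition into factored blocks has total size $\Omega((n+m)^{4/3})$.
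\item For $d\geq6$, Hopcroft's problem with polynomially bounded integer data reduces in near-linear time to computing $W_2^2$ for an instance of polynomial range with $n+1$ points in each cloud.
\end{enumerate}
\end{proposition}

\begin{proof}
Unused coordinates are set to zero.

(a) Index the rows by $p\in[t]\times[2t^2]$ and the columns by $q\in[t]\times[t^2]$. Put
\[
x_p=(p_1^2,\,p_1p_2,\,p_1,\,p_2),\qquad y_q=(-q_1^2,\,2q_1,\,-2q_1q_2,\,2q_2),
\]
with $u_p=p_2^2$ and $v_q=q_2^2$. Then $s_{pq}=(p_2-q_1p_1-q_2)^2$. This matrix has $t^4$ zeros, and $n+m=3t^3$. Two distinct rows share at most one zero column, since two points lie on at most one line.

In a factored block $I\times J$, divide the rows into at most $2^{d+2}$ groups by the support of $f_p$. Rows in the same group have the same zeros in the block. A group with one row contains at most $\#J$ zeros, and a larger group contains at most one zero per row. So the block contains at most $\#I+2^{d+2}\#J$ zeros, and the total size is at least $t^4/2^{d+2}$.

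(b) Map a point $p$ to $x_p=(p_1^2,p_1p_2,p_2^2,p_1,p_2,1)$. For a line with integer equation $\ell=0$, let $y_\ell$ be the coefficient vector for which $\langle x_p,y_\ell\rangle=1-\ell(p)^2$. Give all these points mass $1$, and add the origin with mass $n$ to each cloud. If there is no incidence, every inner product is at most $0$. If there is one, match that pair, match all other unit masses with the opposite origin, and match the remaining mass at the two origins. This plan has total inner product $1$. So an incidence exists exactly when the maximum total inner product is positive, and this maximum is determined by $W_2^2$.
\end{proof}

\section{Applications to the LOT Embedding}

We now return to point cloud classification. The classifier of \cite{MMC} evaluates each transport map on a sample from $\sigma$, and averages its predictions over fresh samples. Both computing the maps and evaluating them take almost-linear time.

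\begin{corollary}\label{cor:LOT}
Let $X$ be a $\Lambda$-dispersed reference cloud of $n$ points. Let $\mu_1,\dots,\mu_N$ be arbitrary weighted clouds of at most $m$ points, each forming an instance of range at most $U$ with $X$. Their exact features \eqref{eq:features} and ICNNs \eqref{eq:psi} can be computed in total time
\[
N\Lambda(n+m)^{1+o(1)}(\log U)^{O(1)}.
\]
In the same time, one can compute a subgradient of each ICNN at every point of any other $\Lambda$-dispersed cloud of $n$ points with the same range.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:main} and Section \ref{sec:LOT}. The second follows from Theorem \ref{thm:decomp}(b) after clearing denominators, since $y_j$ is a subgradient of $\psi$ wherever $h_j$ attains the maximum.
\end{proof}

\subsection{Continuous Reference Measures}

One reason for using networks in \cite{MMC} is that they also generate the data from the continuous reference $\sigma$. Our last result constructs such a generator without assuming any regularity of $T_\sigma^\mu$, and without building the weighted Voronoi diagram of the cloud. We assume that samples from $\sigma$ can be read to any requested number of bits.

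\begin{corollary}\label{cor:ICNN}
Let $\sigma$ have a density on $[0,1]^d$ bounded by $\beta$. Let $\mu=\frac1M\sum_{j=1}^mb_j\delta_{y_j}$ have distinct atoms and range $U$, and let $0<\epsilon,\delta<1/2$. With probability at least $1-\delta$, one can compute in time
\[
\beta\,(m/\epsilon^2)^{1+o(1)}\log^{O(1)}\!\big(\beta U/(\epsilon\delta)\big)
\]
an ICNN $\psi$ of the form \eqref{eq:psi} such that $\nu=(\nabla\psi)_\sharp\sigma$ is within total variation distance $\epsilon$ of $\mu$. Moreover, $\nabla\psi=T_\sigma^\nu$.
\end{corollary}

\begin{proof}
Let $n=\lceil Cm\epsilon^{-2}\log(m/(\epsilon\delta))\rceil$ and $\eta=\epsilon/(2\beta m^2U)$. Draw $z_1,\dots,z_n$ independently from $\sigma$, and round them to points $x_i\in[0,1]^d$ with $\|x_i-z_i\|_\infty\leq\min\{1/n,\eta/(2dU)\}$. Apply Theorem \ref{thm:main} with mass $M$ at each $x_i$ and mass $nb_j$ at $y_j$. This gives a plan $\pi$ and a function $\psi=\max_jh_j$, within the stated time with probability at least $1-\delta/2$. Brenier's theorem gives $\nabla\psi=T_\sigma^\nu$.

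We identify a set $J\subseteq[m]$ with the corresponding atoms. It suffices to show $\nu(J)\leq\mu(J)+\epsilon$ for every nonempty proper subset $J$. Put
\[
\Omega_{J,v}=\Big\{x:\max_{j\in J}h_j(x)>\max_{l\notin J}h_l(x)+\eta\Big\}.
\]
\begin{enumerate}[label=(\alph*)]
\item \emph{Sampling error.} For fixed $J$, the intersection of $\Omega_{J,v}$ with any $n$ given points is determined by the signs of at most $nm^2$ affine functions of $v\in\R^m$. These have at most $(2nm^2+1)^m$ sign patterns. As $J$ and $v$ vary, there are thus at most $(6nm^2)^m$ intersections. By the Vapnik--Chervonenkis inequality (Theorem 12.5 in \cite{DGL}), the bound
\[
\sigma(\Omega_{J,v})\leq\tfrac1n\#\{i:z_i\in\Omega_{J,v}\}+\epsilon/2\qquad\text{for all }J,v
\]
fails with probability at most $8(6nm^2)^me^{-n\epsilon^2/128}$. This is at most $\delta/2$ when $C$ is large.

Now let $v$ be the computed potential. Rounding $z_i$ changes each difference $h_j-h_l$ by at most $\eta$. So if $z_i\in\Omega_{J,v}$, every maximizer of $h_j(x_i)$ belongs to $J$, and $\pi$ sends all the mass of $x_i$ into $J$. Hence $\sigma(\Omega_{J,v})\leq\mu(J)+\epsilon/2$.

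\item \emph{Rounding error.} Suppose $\nabla\psi(x)=y_j$ with $j\in J$, but $x\notin\Omega_{J,v}$. Then $0\leq h_j(x)-h_l(x)\leq\eta$ for some $l\notin J$. Some coordinate of $y_j-y_l$ has absolute value at least $1/U$, so this slab meets $[0,1]^d$ in volume at most $\eta U$. Summing over the pairs $(j,l)$ gives
\[
\nu(J)\leq\sigma(\Omega_{J,v})+\beta m^2\eta U\leq\mu(J)+\epsilon.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ARSY} P.~K. Agarwal, S.~Raghvendra, P.~Shirzadian, and K.~Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. In \emph{SODA}, 2024. arXiv:2311.02172.

\bibitem{ABRW} J.~Altschuler, F.~Bach, A.~Rudi, and J.~Weed. Approximating the quadratic transportation metric in near-linear time. arXiv:1810.10046, 2018.

\bibitem{AFM} S.~Arya, G.~D. da~Fonseca, and D.~M. Mount. Optimal approximate polytope membership. In \emph{SODA}, 2017.

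\bibitem{ABGV} G.~Auricchio, F.~Bassetti, S.~Gualandi, and M.~Veneroni. Computing Kantorovich--Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. In \emph{NeurIPS}, 2018.

\bibitem{BL} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.

\bibitem{Brand} J.~van~den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023. arXiv:2309.16629.

\bibitem{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.

\bibitem{BCP} H.~Br\"onnimann, B.~Chazelle, and J.~Pach. How hard is half-space range searching? \emph{Discrete Comput. Geom.}, 10, 1993.

\bibitem{CCCK} S.~Cabello, S.-W. Cheng, O.~Cheong, and C.~Knauer. Geometric matching and bottleneck problems. In \emph{SoCG}, 2024.

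\bibitem{CZ} T.~M. Chan and D.~W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In \emph{SODA}, 2022.

\bibitem{CM} B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms}, 21, 1996.

\bibitem{Chen} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.

\bibitem{CSZ} Y.~Chen, Y.~Shi, and B.~Zhang. Optimal control via neural networks: a convex approach. In \emph{ICLR}, 2019.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem{Wassmap} A.~Cloninger, K.~Hamm, V.~Khurana, and C.~Moosm\"uller. Linearized Wasserstein dimensionality reduction with approximation guarantees. \emph{Appl. Comput. Harmon. Anal.}, 74, 2025.

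\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{Erickson} J.~Erickson. New lower bounds for halfspace emptiness. In \emph{FOCS}, 1996.

\bibitem{ELR} G.~Ewald, D.~G. Larman, and C.~A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17, 1970.

\bibitem{FM} T.~Feder and R.~Motwani. Clique partitions, graph compression and speeding-up algorithms. \emph{J. Comput. System Sci.}, 51, 1995.

\bibitem{GT} H.~N. Gabow and R.~E. Tarjan. Faster scaling algorithms for network problems. \emph{SIAM J. Comput.}, 18, 1989.

\bibitem{GRS} A.~Gattani, S.~Raghvendra, and P.~Shirzadian. A robust exact algorithm for the Euclidean bipartite matching problem. In \emph{NeurIPS}, 2023.

\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot, and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21, 2019.

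\bibitem{MMC} S.~Mahan, C.~Moosm\"uller, and A.~Cloninger. Point cloud classification via deep set linearized optimal transport. arXiv preprint, January 2024.

\bibitem{Matousek} J.~Matou\v{s}ek. Approximations and optimal geometric divide-and-conquer. \emph{J. Comput. System Sci.}, 50, 1995.

\bibitem{Merigot} Q.~M\'erigot. A multiscale approach to optimal transport. \emph{Computer Graphics Forum}, 30, 2011.

\bibitem{MDC} Q.~M\'erigot, A.~Delalande, and F.~Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. In \emph{AISTATS}, 2020.

\bibitem{RSS} S.~Raghvendra, P.~Shirzadian, and R.~Sowle. Geometric bipartite matching based exact algorithms for server problems. arXiv:2504.06079, 2025.

\bibitem{Schmitzer} B.~Schmitzer. A sparse multiscale algorithm for dense optimal transport. \emph{J. Math. Imaging Vision}, 56, 2016.

\bibitem{SA} R.~Sharathkumar and P.~K. Agarwal. Algorithms for the transportation problem in geometric settings. In \emph{SODA}, 2012.

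\bibitem{Vaidya} P.~M. Vaidya. Geometry helps in matching. \emph{SIAM J. Comput.}, 18, 1989.

\bibitem{Wang} W.~Wang, D.~Slep\v{c}ev, S.~Basu, J.~A. Ozolek, and G.~K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vis.}, 101, 2013.

\bibitem{Yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.

\end{thebibliography}

\end{document}
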